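# Wall-Layer Decay of a Diffusing Dye in Stokes Flow between a Randomly Rotating Vessel and Stirrer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a dye of small diffusivity $\kappa$ is homogenised by two-dimensional Stokes flow in a cylindrical vessel with one eccentric stirrer. Stirrer and vessel are turned alternately through independent random angles, which are bounded and have fixed densities. We assume that the two steady flows have no common stagnation point, and show that this holds for almost every geometry. The dissipation time is then of exact order $\kappa^{-1/2}$. If in addition the mean torque on each cylinder is non-zero, the random solution operator converges on this time scale, in Hilbert–Schmidt norm and in mean square, to the deterministic semigroup of the wall-layer equation proposed by Lebedev and Turitsyn. The moments of its norm then decay at the rate $(\lambda+o(1))\sqrt\kappa$, with $\lambda$ given explicitly by the wall shear and the laws of the angles.

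**Key Words:** Mixing Flows, Stokes Flow, Eccentric Cylinders, Random Stirring, Enhanced Dissipation, No-slip Wall.

## 1. Introduction

A rotating vessel with one eccentric rotating stirrer is among the simplest mixers for very viscous materials. With mixer design in view, Baloch, Solangi and Memon [4] computed its streamlines and pressure for several speeds and for both directions of the stirrer. What a designer finally needs is the time taken to homogenise an additive, and its dependence on the geometry and on the motion of the cylinders. We compute this time for random stirring of a fluid without inertia.

The geometry is that of the journal bearing, whose Stokes flow is explicit [20]. Chaotic advection under alternating rotation was found numerically and experimentally in [3, 7], and Kaper and Wiggins [14] analysed transport under slow modulation. No-slip walls are known to delay mixing [8, 12]. For a velocity with short time correlations, Lebedev and Turitsyn [15] derived a one-dimensional equation for the mean concentration in a wall layer of thickness $\kappa^{1/4}$. They predicted a decay rate proportional to $\sqrt\kappa$, which was studied numerically in [18].

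The rigorous theory of mixing by random flows has mainly treated domains without walls, where mixing is exponential and the dissipation time is logarithmic in $\kappa$ [5, 6, 10]. In bounded domains, switching between two suitable flows is known to mix, without a rate [13, 21]. To our knowledge the law of [15] has not been proved for a flow driven by its walls.

We prove the order $\kappa^{-1/2}$ of the dissipation time for almost every eccentric geometry and for all independent bounded strokes with fixed densities (Theorem 12). Our main result assumes also that neither mean torque vanishes. The wall-layer equation then describes the random solution operator itself, uniformly over all initial data, and not only its mean (Theorem 13). This gives the leading constant in the decay rate of the moments (Corollary 14) and the leading term of the dye field (Theorem 15).

Section 2 specifies the problem and Section 3 gives the governing equations. Section 4 develops the method, which rests on inequalities for the motion of two particles. The results are proved in Section 5, and Section 6 draws conclusions.

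## 2. Problem Specification

The fluid fills the plane region $\Omega$ between an inner circle $\Gamma_1$, the stirrer, and an outer circle $\Gamma_2$, the vessel. The circles are disjoint and not concentric, with centres $c_j$ and radii $R_j$. We write $j'=3-j$.

Let $X_j=(-\partial_y\psi_j,\partial_x\psi_j)$ be the steady Stokes velocity when $\Gamma_j$ turns about $c_j$ with unit angular speed and $\Gamma_{j'}$ is at rest. Let $\varphi^j_t$ be its flow. The shear rates on $\Gamma_j$ are
$$s_{jj}=\Delta\psi_j-2,\qquad s_{j'j}=\Delta\psi_{j'},$$
regarded as functions of the polar angle $\theta$ about $c_j$. The angular mean $\langle s_{ij}\rangle$ is proportional to the torque which $X_i$ exerts on $\Gamma_j$.

In the $n$th unit of time the stirrer turns through an angle $\sigma_{1,n}$, and then the vessel through an angle $\sigma_{2,n}$. The velocity is
$$u=2\sigma_{1,n}X_1\ \text{ on }[n-1,n-\tfrac12),\qquad u=2\sigma_{2,n}X_2\ \text{ on }[n-\tfrac12,n).$$
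We use three hypotheses.

**(H1)** $X_1$ and $X_2$ have no common zero in $\Omega$.

**(H2)** The angles are independent. For each $j$ the $\sigma_{j,n}$ have a common density with bounded support. Its mean, variance and characteristic function are denoted by $m_j$, $v_j$ and $\chi_j$.

**(H3)** $m_1\langle s_{1j}\rangle+m_2\langle s_{2j}\rangle\neq0$ for $j=1,2$.

By Lemma 1, (H1) holds for almost every geometry and (H3) excludes only two lines in the $(m_1,m_2)$-plane. After Section 3.1, (H1) and (H2) are always assumed, and (H3) is assumed only where stated. Throughout, $\kappa$ is small and
$$\delta=\kappa^{1/4}.$$
Constants $c,C>0$ do not depend on $\kappa$, and $o(1)$ refers to $\kappa\to0$.

## 3. Governing System of Equations

### 3.1. The flow

After a similarity, $\Gamma_j$ is the level set $\xi=\xi_j$ of $\xi=\log|(z+1)/(z-1)|$, where $z=x+iy$ and $0<\xi_2<\xi_1$. Then $x>0$ in $\Omega$ and $2x\coth\xi=|z|^2+1$, so that
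$$r_j:=\tfrac12(|z-c_j|^2-R_j^2)=x(\coth\xi-\coth\xi_j).$$
Put $\xi_0=(\xi_1+\xi_2)/2$, $d=(\xi_1-\xi_2)/2$ and $\zeta=\xi-\xi_0$. Let $a(\xi)$ be the affine interpolant of $\coth$ at $\xi_1,\xi_2$ minus $\coth\xi$, and let $b(\xi)=\cosh2d-\cosh2\zeta$. Both are strictly concave, positive in $\Omega$ and zero on the walls. We write the classical solution [20] in the form
$$\psi_a=xa(\xi),\qquad \psi_b=xb(\xi)-2\zeta\cosh2d+\sinh2\zeta. \tag{3.1}$$

These are combinations of $1,x,\xi,x\xi,|z|^2$ and $|z\pm1|^2\operatorname{Re}(z\mp1)^{-1}$. Their Laplacians are real parts of rational functions, so they are Stokes stream functions with single-valued pressure. They rotate $\Gamma_j$ with angular speeds $-a'(\xi_j)\sinh^2\xi_j$ and $-b'(\xi_j)\sinh^2\xi_j$.

Now $b'(\xi_1)=-b'(\xi_2)\ne0$, while $a'(\xi_1)+a'(\xi_2)>0$ because $a'$ is strictly convex with integral zero. Hence $\psi_a,\psi_b$ and $\psi_1,\psi_2$ have the same span modulo constants. In particular the $\psi_j$ are analytic near $\overline\Omega$.

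**Lemma 1.**

(i) *$s_{j'j}$ is meromorphic in $\theta$, with poles exactly at $\pi\pm i\xi_j+2\pi\mathbb Z$.*

(ii) *$\langle s_{jj}\rangle\neq0$.*

(iii) *There is no arc in $\Omega$ on which $\psi_1$ and $\psi_2$ are both constant.*

(iv) *(H1) holds for all $(\xi_1,\xi_2)$ outside a closed set of measure zero.*

*Proof.* (i) Write $\psi_{j'}=xp(\xi)+q(\xi)$, where $p=p'=q'=0$ at $\xi_j$. Since $\psi_a$ moves both walls, the coefficient of $\psi_b$ in $\psi_{j'}$ is non-zero, and so $q''(\xi_j)\neq0$. Thus $s_{j'j}$ is a non-zero multiple of $p''(\xi_j)/x+q''(\xi_j)/x^2$, with $x=(\cosh\xi_j+\cos\theta)/\sinh\xi_j$.

(ii) The power of this torque equals the viscous dissipation of $X_j$, which is positive because $X_j$ is not a rigid motion.

(iii) Suppose $\psi_a=k_1$ and $\psi_b=k_2$ on an arc. Since $a>0$, $\xi$ is not constant there. Hence $k_1b=(k_2+2\zeta\cosh2d-\sinh2\zeta)a$ identically in $\xi$. The bracket must then vanish at all the poles $i\pi\mathbb Z$ of $a$, which is impossible.

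(iv) Off the axis $y=0$, $dx$ and $d\xi$ are independent, so $d\psi_a\ne0$. On the axis $(x\xi)''=4/(x^2-1)^2$, so $\psi_a$ is strictly concave in each of the two gaps. Each gap therefore contains one critical point of $\psi_a$, which depends analytically on $(\xi_1,\xi_2)$. At this point $a'/a=\pm1/\sinh\xi$, and it is critical for $\psi_b$ exactly when $b'/b-a'/a=2/x$.

Let $\xi_0\to\infty$ with $d$ fixed. At either critical point $x\to1$, $a'/a\to0$ and $e^{-2\zeta}\to\sinh(2d)/(2d)$. Hence $b'-2b=2(e^{-2\zeta}-\cosh2d)$ has a non-zero limit. So neither analytic condition holds identically. □

Near $\Gamma_j$ the area form is $dr_j\wedge d\theta$, and the coefficient of $r_j^2$ in $\psi_i$ is $s_{ij}/(2R_j^2)$. Take action–angle coordinates $I=r_j+O(r_j^2)$, $\vartheta=\theta+O(r_j)$ for $\psi_j$. Then $\psi_j=\text{const}+I+\langle s_{jj}\rangle I^2/(2R_j^2)+O(I^3)$.

Put $w=|I|/R_j$, which to first order is the distance from the wall. The area element is $R_j\,dw\,d\vartheta$, and
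$$X_j=\omega(w)\partial_\vartheta,\qquad X_{j'}=\Phi_w\partial_\vartheta-\Phi_\vartheta\partial_w,\qquad \Phi=\beta(\vartheta)w^2+O(w^3). \tag{3.2}$$
Here $\omega(0)=1$, $\omega'(0)=\pm\langle s_{jj}\rangle/R_j$ and $\beta=\pm s_{j'j}/(2R_j)$, with the upper sign for $j=1$. Fix $w_0$ so that the two collars $\{w<w_0\}$ are disjoint and $\omega\ge\frac12$, $|\omega'|\ge c$ on them.

### 3.2. The dye

The concentration satisfies
$$\partial_t\rho+u\cdot\nabla\rho=\kappa\Delta\rho,\qquad \partial_{\mathbf n}\rho=0\text{ on }\partial\Omega. \tag{3.3}$$
Let $S_n$ be the random operator $\rho(0)\mapsto\rho(n)$ on $L^2(\Omega)$, and let $\Pi$ be the orthogonal projection onto the constants. The contraction
$$T_n=S_n-\Pi=S_n(1-\Pi)$$
measures what remains unmixed.

### 3.3. The wall layers

With $\hat s(l)=\langle se^{-il\theta}\rangle$, define
$$\mu_j=\frac1{8R_j^2}\sum_{l\ne0}l^2|\hat s_{j'j}(l)|^2\left(v_{j'}+m_{j'}^2\,\frac{1-|\chi_j(l)|^2}{|1-\chi_j(l)|^2}\right). \tag{3.4}$$
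By Lemma 1(i), $0<\mu_j<\infty$. The wall-layer operator, of the form introduced in [15], is
$$L_jh=-\big((1+\mu_jY^4)h'\big)'\quad\text{on }L^2(0,\infty),\qquad h'(0)=0. \tag{3.5}$$
Infinity is a limit point, since constants are not in $L^2$. Hence $L_j$ is self-adjoint, and the space $\mathcal D$ of smooth functions which are constant near $0$ and vanish for large $Y$ is a core.

Hardy's inequality $\int Y^4|h'|^2\ge\frac94\int Y^2|h|^2$ bounds $L_j$ below by a harmonic oscillator. Therefore $e^{-tL_j}$ is of trace class for $t>0$. The lowest eigenvalue of $L=L_1\oplus L_2$ is, by scaling,
$$\lambda=\nu\sqrt{\min(\mu_1,\mu_2)}, \tag{3.6}$$
where $\nu$ is the lowest eigenvalue of (3.5) for $\mu_j=1$. The oscillator and the trial function $(1+Y^2)^{-3/2}$ give $3/2\le\nu\le15/8$. Let $(\lambda_k,h_k)$ be the real normalised eigenpairs of $L$. Hardy's inequality also gives $\|h_k\|_{L^1}\le C(1+\lambda_k)^{1/2}$.

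Let $\mathcal K$ be the sum of two copies of $L^2((0,\infty)\times\mathbb T,\,dY\,d\vartheta/2\pi)$, and $\mathcal H$ its subspace of functions independent of $\vartheta$. Let $E_t$ equal $e^{-tL}$ on $\mathcal H$ and zero on $\mathcal H^\perp$. Define $J:\mathcal K\to L^2(\Omega)$ by
$$Jf=(2\pi R_j\delta)^{-1/2}f_j(w/\delta,\vartheta)\quad\text{on the collar of }\Gamma_j,$$
and $Jf=0$ elsewhere. Then $J^*J$ is multiplication by $1_{\{Y<w_0/\delta\}}$. Put $J_0=(1-\Pi)J$, and note that $\|Jf-J_0f\|\to0$ for every $f$.

## 4. Analytical Method

### 4.1. Control of pairs of particles

Let $\mathfrak G$ be the group generated by the two flows. Let $\mathfrak L$ be the Lie algebra generated by $1,\psi_1,\psi_2$ under the Poisson bracket.

**Lemma 2.** *For distinct $p,q\in\Omega$, the map $H\mapsto(dH(p),dH(q))$ sends $\mathfrak L$ onto $\mathbb R^4$.*

*Proof.* By (H1), $H\mapsto dH(p)$ has rank at least one. If the rank were one, Nagano's theorem on analytic vector fields [16] would give a common integral curve through $p$, contrary to Lemma 1(iii). So the rank is two everywhere, and $\mathfrak G$ is transitive on $\Omega$ by Chow's theorem.

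For any ideal of $\mathfrak L$, the one-point and two-point ranks are constant along $\mathfrak G$-orbits. Indeed, $H\circ\varphi^j_t$ is analytic in $t$, and its Taylor coefficients lie in the ideal.

Write $r$ for $r_j$ near $\Gamma_j$. For $k\ge2$ let $\mathfrak L_k$ be the ideal of elements which are $O(r^k)$ at both walls. We claim that the functions $H/r^k$, $H\in\mathfrak L_k$, realise arbitrary finite jets at any finite set of boundary points. By successive correction in powers of $r$, it suffices to prove, for every $k$, that the leading coefficients realise arbitrary jets in $\theta$.

Consider $k=2$. The leading coefficient of $\{\psi_1,\psi_2\}$ on $\Gamma_j$ is a non-zero multiple of $s_{j'j}'$. Taking the bracket with $\psi_j$ differentiates the coefficient on $\Gamma_j$ and annihilates that on $\Gamma_{j'}$. So all derivatives of $f=s_{j'j}''$ occur, on each wall separately.

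A linear relation among their jets at distinct angles $\theta_i$ would give $\sum_iP_i(\partial)f(\theta+\theta_i)\equiv0$ for some polynomials $P_i$. By Lemma 1(i) the non-zero terms have non-empty, disjoint sets of poles. So every $P_i$ is zero. The step from $k$ to $k+1$ follows from
$$\{r^2f,r^kg\}=r^{k+1}(2fg'-kf'g),$$
on choosing $f$ equal to $1$ to high order at the given points. This proves the claim. In particular $\mathfrak L_4$ has one-point rank two near the walls, and hence everywhere.

Given $p\ne q$, choose $g_n\in\mathfrak G$ with $p_n=g_np\to p_0\in\partial\Omega$ and $q_n=g_nq\to q_0\in\overline\Omega$. It suffices to prove surjectivity at $(p_n,q_n)$ for large $n$. At interior points the 1-jets of $H$ and $H/r^2$ determine each other. There are three cases.

* Let $q_0\in\Omega$. The 1-jet of $H/r^2$ at $p_0$ can be prescribed within $\mathfrak L_2$, and $dH(q_0)$ can then be adjusted within $\mathfrak L_4$. Surjectivity persists nearby.
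* Let $q_0\in\partial\Omega\setminus\{p_0\}$. The claim applies directly.
* Let $q_0=p_0$. We may assume that the direction of $q_n-p_n$ converges. Take the four Newton divided differences of $H/r^2$ at $p_n,p_n,q_n,q_n$, and the two of its transverse derivative at $p_n,q_n$. They are combinations of the two 1-jets, and they converge to six independent functionals of the 3-jet at $p_0$. So the two 1-jets can be prescribed for large $n$. □

The next lemma is a controllability statement of the kind proved on tori in [1].

**Lemma 3.** *Let $g$ be the time-one map of a Hamiltonian in $C_c^\infty(\Omega)$. There are $g_n\in\mathfrak G$ with $g_n^{\pm1}\to g^{\pm1}$ in $C^1_{\rm loc}(\Omega)$.*

*Proof.* By analyticity in $t$, the annihilator of $\mathfrak L$ is $\mathfrak G$-invariant, both in $L^2(\Omega)$ and among compactly supported distributions.

Hence the projection $P$ onto the $L^2$-closure of $\mathfrak L$ commutes with $\mathfrak G$. Its distribution kernel is annihilated by the fields $X_j\oplus X_j$ and their brackets. By Lemma 2 the kernel is constant off the diagonal. So for some $c$ the bounded operator $P-c\Pi$ is local, and is therefore a multiplication. The multiplier is invariant, hence constant. Since $P$ fixes $1$ and $\psi_1$, it is the identity.

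Now let $\gamma$ be a compactly supported distribution annihilating $\mathfrak L$. By the orbit theorem [19], the generators of the conjugated flows $h\varphi^j_th^{-1}$, $h\in\mathfrak G$, span every tangent space. Composing finitely many of them, we obtain a family $g_\tau$, $\tau\in\mathbb R^N$, such that $g_0=\mathrm{id}$ and $\tau\mapsto g_\tau p$ is a submersion at $0$ for all $p\in\operatorname{supp}\gamma$.

The average of $(g_\tau)_*\gamma$ against a narrow mollifier in $\tau$ is a smooth function orthogonal to $\mathfrak L$. It therefore vanishes, and in the limit $\gamma=0$. Thus $\mathfrak L$ is dense in $C^\infty(\Omega)$. Finally, flows of elements of $\mathfrak L$ are $C^1$-limits of elements of $\mathfrak G$, by the Lie–Trotter formulas for sums and commutators. □

### 4.2. Inequalities for kernels

We identify $F\in L^2(\Omega^2)$ with the Hilbert–Schmidt operator having kernel $F$. For kernels, $\|F\|$ is always the $L^2$ norm. Let $\mathcal F$ be the space of kernels with mean zero in each variable.

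The group $\mathfrak G$ acts diagonally on $\Omega^2$. For functions on $\Omega$ or $\Omega^2$ write $F\circ\varphi^j_t=e^{it\Lambda_j}F$, and put
$$\mathcal E=\mathcal E_1+\mathcal E_2,\qquad \mathcal E_j(F)=\int_0^1\|F\circ\varphi^j_t-F\|^2dt\asymp\|\min(1,|\Lambda_j|)F\|^2 .$$
Then $\|F\circ\varphi_t^j-F\|^2\le C(1+t^2)\mathcal E(F)$, and $\|F\circ g-F\|^2\le C_g\mathcal E(F)$ for $g\in\mathfrak G$.

**Lemma 4.** *For every compact $K\subset\Omega$ and $\eta>0$,*
$$\|1_{K\times\Omega}F\|^2\le C_{K,\eta}\,\mathcal E(F)+\eta\|F\|^2\qquad(F\in\mathcal F).$$

*Proof.* We first prove the estimate with $K\times K$ in place of $K\times\Omega$.

*Near the diagonal.* Cover $K$ by finitely many discs $B$, of radius $\varrho$, whose closed concentric enlargements $5B$ lie in $\Omega$. Fix $B$ and a large integer $M$. Consider the $M^2$ shears
$$s(p)=p+\varrho\cos(kp\cdot e+\alpha)e^\perp,$$
where the direction $e$ and the phase $\alpha$ each take $M$ equally spaced values. On $4B$ they and their inverses agree with compactly supported Hamiltonian flows. For a unit vector $v$,
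$$|Ds^{\pm1}(p)v|\ge \varrho k\,|\sin(kp\cdot e+\alpha)|\,|v\cdot e|-1.$$
Fix $k$ large. For each $(p,v)$ the right side then exceeds $2$ for all but a fraction $4/M$ of the shears.

Replace the shears by approximations $g\in\mathfrak G$ from Lemma 3, with $g(B)\subset3B$. Every sufficiently close pair $p\ne q$ with $p\in3B$ has its distance increased by all but a fraction $4/M$ of the maps $g$. The same holds for their inverses.

Let $N$ be the set of pairs with $p\in B$ and $|p-q|$ so small that this applies to the pair and to all its images. For $\mathbf p\in N$, either $g$ fails to expand $\mathbf p$, or $g^{-1}$ fails to expand $g\mathbf p$. Splitting accordingly and using Cauchy–Schwarz, we get for $G$ supported in $N$
$$M^{-2}\sum_g|(F\circ g,G)|\le2(4/M)^{1/2}\|F\|\|G\|.$$
Hence $\|1_NF\|\le C_M\mathcal E(F)^{1/2}+4M^{-1/2}\|F\|$. The number of discs does not depend on $M$.

*Away from the diagonal.* By Lemma 2 and the orbit theorem, four conjugated flows give local coordinates at each off-diagonal pair. A change of variables yields a neighbourhood $O$ of the pair with
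$$\iint_{O\times O}|F(\mathbf p)-F(\mathbf p')|^2\le C\mathcal E(F).$$
The off-diagonal set is connected. Chaining neighbourhoods therefore gives $\|F-F_Z\|^2_{L^2(Z)}\le C_Z\mathcal E(F)$ for each compact off-diagonal $Z$ of positive measure, where $F_Z$ is the mean over $Z$. Since $\int F=0$, we have $|Z||F_Z|\le|\Omega^2\setminus Z|^{1/2}\|F\|$. Taking $M$ and then $Z$ large proves the estimate on $K\times K$.

*Passage to $K\times\Omega$.* Let $V=(FF^*)^{1/2}\in\mathcal F$, so that $\|V\|=\|F\|$. The Araki–Yamagami inequality $\||F_1|-|F_2|\|\le\sqrt2\|F_1-F_2\|$ for the operator modulus [2] gives $\mathcal E(V)\le2\mathcal E(F)$. Moreover
$$\|1_{K\times\Omega}F\|^2=\operatorname{tr}(V^{1/2}1_KV^{1/2}\,V)\le\|1_{K\times K}V\|\,\|V\|.$$
Apply the first part to $V$ and use Young's inequality. □

**Lemma 5.** *There is a compact $K\subset\Omega$ such that, for $f\in L^2(\Omega)$ and $0<\varepsilon\le w_0$,*
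$$\int_{\Omega\setminus\{w<\varepsilon\}}|f|^2\le C\int_K|f|^2+C\varepsilon^{-2}\mathcal E(f).$$

*Proof.* Work in the collar of $\Gamma_j$, and let $\bar f(w)$ be the angular mean. Since $\omega\ge\frac12$, we have $\|f-\bar f\|^2\le C\mathcal E(f)$ on the collar.

As $\beta$ is not constant, $-\beta'\ge c$ on some arc. By (3.2) there are a smaller arc and a number $q>1$ with the following property. A trajectory of $X_{j'}$ which starts above that arc at a small height $w$ crosses the levels $[w,q^2w]$ monotonically, with $\dot w\le Cw^2$, within time $C/w$.

Let $I_k=[q^{-k-1}w_1,q^{-k}w_1]$ with $w_1$ small. Use time along these trajectories in place of $w'$, and average over the arc. Since the flow preserves area,
$$\int_{I_k}\!\int_{I_{k-1}}|\bar f(w')-\bar f(w)|^2dw'dw\le Cq^{-2k}\int_0^{Cq^k}(1+t^2)\mathcal E(f)\,dt\le Cq^k\mathcal E(f).$$
For $x_k=\|\bar f\|_{L^2(I_k)}$, the triangle inequality in $L^2(I_k\times I_{k-1})$ gives
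$$x_k\le q^{-1/2}x_{k-1}+Cq^k\mathcal E(f)^{1/2}.$$
Thus $x_k\le q^{-k/2}x_0+Cq^k\mathcal E(f)^{1/2}$. Sum the squares over $q^k\le C/\varepsilon$. □

We now include diffusion. For $F\in\mathcal F$ define
$$\Psi F=\mathbb E\,T_1FT_1^*,\qquad D(F)=\|F\|^2-\|\Psi F\|^2 .$$
The adjoint $\Psi^*$ corresponds to reversing the order and the signs of the strokes. The rest of this subsection therefore applies to $\Psi^*$ as well.

**Lemma 6.** *For $F\in\mathcal F$ there is $F'\in\mathcal F\cap H^1(\Omega^2)$ with $\|F'\|\le\|F\|$ and*
$$\|F-F'\|^2+\mathcal E(F')+\kappa\|\nabla F'\|^2\le C\,D(F).$$

*Proof.* Consider one stroke of $\Gamma_j$ through an angle $\sigma$. Let $V(t)$, $0\le t\le\frac12$, be the evolution of $F$ under (3.3) in both variables. Put
$$e=\|F\|^2-\|V(\tfrac12)\|^2=2\kappa\int_0^{1/2}\|\nabla V\|^2dt.$$
The function $W(t)=V(t)\circ\varphi^j_{2\sigma t}$ satisfies $(\partial_tW,G)=-\kappa(M_t\nabla W,\nabla G)$ for $G\in H^1$, with uniformly bounded and elliptic matrices $M_t$.

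Choose $t_0$ with $\kappa\|\nabla W(t_0)\|^2\le Ce$. Since
$$\Big|\frac d{dt}\|W(t)-W(t_0)\|^2\Big|\le C\kappa\big(\|\nabla W(t)\|^2+\|\nabla W(t_0)\|^2\big),$$
we obtain
$$\|F-W(t_0)\|^2+\|V(\tfrac12)-F\circ\varphi^j_{-\sigma}\|^2\le Ce. \tag{4.1}$$

Let $\Psi_jF=\mathbb EV(\frac12)$. Then
$$D_j(F):=\|F\|^2-\|\Psi_jF\|^2=\mathbb Ee+\operatorname{Var}V(\tfrac12).$$
By (H2), $1-|\chi_j(s)|^2\ge c\min(1,s^2)$, so $\operatorname{Var}(F\circ\varphi^j_{-\sigma})\ge c\,\mathcal E_j(F)$. Together with (4.1) this gives
$$\mathcal E_j(F)+\|\Psi_jF-F\|^2\le CD_j(F).$$
As $D(F)=D_1(F)+D_2(\Psi_1F)$, it follows that $\mathcal E(F)\le CD(F)$. Take $F'=W(t_0)$ for $j=1$ and an angle with $e\le\mathbb Ee$. □

For an integer $A\ge1$, divide $[0,A]$ into cells of length $1/A$. Consider the functions in $\mathcal K$ which vanish for $Y>A$, are constant in $Y$ on each cell, and have angular modes $|l|\le A^2$ only. Let $\hat\pi_A$ be the orthogonal projection onto them. Its rank is at most $6A^4$. For $A\delta\le w_0$ define the orthogonal projections
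$$\pi_A=J\hat\pi_AJ^*,\qquad \Pi_AF=\pi_AF\pi_A .$$

**Proposition 7.** *Let $F\in\mathcal F$, $\eta>0$ and $A\delta\le w_0$. Then, with $C$ independent of $A$ and $\eta$,*
$$\|(1-\Pi_A)F\|^2\le\big(C(A\delta)^{-2}+C_\eta\big)D(F)+\eta\|F\|^2, \tag{4.2}$$
$$\|F\|^2\le C\delta^{-2}D(F). \tag{4.3}$$

*Proof.* By Lemma 6 we may assume $F\in H^1$ and replace $D(F)$ by $\mathcal E(F)+\kappa\|\nabla F\|^2$. By symmetry it suffices for (4.2) to estimate $(1-\pi_A)F$.

Apply Lemma 5 to $f(p)=\|F(p,\cdot)\|$, for which $\mathcal E(f)\le\mathcal E(F)$, and then apply Lemma 4. This gives the required bound on the part of $F$ with $p$ outside $\{w<A\delta\}$.

Inside the layer at $\Gamma_j$, expand $F$ in angular modes $l$ of $p$, and diagonalise $\Lambda_j$ in the second variable. The generator of the diagonal flow becomes multiplication by $l\omega(w)+s$, where $s$ is the spectral parameter. A cell has length $\ell=\delta/A$ in $w$, and $\ell^2=\kappa(A\delta)^{-2}$.

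For $|l|\le A^2$ use Poincaré's inequality on each cell. For $|l|>A^2$, the bound $|\omega'|\ge c$ gives $|l\omega+s|\ge cA\delta$ on at least half of each cell. So the corresponding component $F_l$ satisfies
$$\int_{\rm cell}|F_l|^2\le C\ell^2\int_{\rm cell}|\partial_wF_l|^2+C(A\delta)^{-2}\int_{\rm cell}\min(1,|l\omega+s|^2)|F_l|^2 .$$
Summation proves (4.2).

For (4.3), take $A=1$ and $\eta$ small in the bound outside the layer, and use
$$\int_{w<\delta}|F|^2\le C\int_{\delta<w<2\delta}|F|^2+C\delta^2\|\nabla F\|^2.\qquad\square$$

Apply (4.2) to $F,\Psi F,\dots,\Psi^{n-1}F$ and add. The terms $D$ telescope and $\eta$ is arbitrary. For fixed $A$ and $n\delta^2\to t>0$ we obtain, uniformly in $F\in\mathcal F$,
$$\frac1n\sum_{k<n}\|(1-\Pi_A)\Psi^kF\|^2\le\Big(\frac C{tA^2}+o(1)\Big)\|F\|^2 . \tag{4.4}$$

**Lemma 8.** *Put $N_n=\mathbb E\,T_nT_n^*$ and $N_n'=\mathbb E\,T_n^*T_n$. For $n\ge2$, their Hilbert–Schmidt norms are at most $C(1+(n\delta^2)^{-1})$. The same holds for $\delta^{-1}\mathbb E\,\rho(n)\otimes\rho(n)$ if $|\rho(0)|\le1$ and $\int\rho(0)=0$.*

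*Proof.* Each sequence evolves under $\Psi$ or $\Psi^*$. Denote it by $F_n$, and put $a_n=\|F_n\|^2$.

Nash's estimate [17], which is unaffected by a tangential divergence-free drift, gives $\|S_1\|_{L^1\to L^2}\le C\kappa^{-1/2}$. Hence $\|T_1\|_{\rm HS}^2\le C/\kappa$, and $a_1\le C\delta^{-4}$ in all three cases. Also $\|\Pi_AF_n\|^2\le CA^4$. In the first two cases this holds because $0\le F_n\le1$ as an operator, and in the third because $|F_n|\le\delta^{-1}$ pointwise.

Now (4.2) with $\eta=\frac12$ gives
$$a_n\le C(A\delta)^{-2}(a_n-a_{n+1})+CA^4 .$$
While $a_n$ exceeds a large constant, we may take $A=\lfloor ca_n^{1/4}\rfloor$. Then $a_n-a_{n+1}\ge c\delta^2a_n^{3/2}$, so $a_n^{-1/2}$ increases by at least $c\delta^2$ at each step. □

### 4.3. Expansions in the wall layers

We use perturbed test functions and the following variant of the Trotter–Kurtz theorem [11].

**Lemma 9.** *Let $\mathcal G$ generate a contraction semigroup on a separable Hilbert space. Let $J_\kappa$ be contractions from this space into Hilbert spaces carrying contractions $C_\kappa$, and let $\varepsilon=\varepsilon_\kappa\downarrow0$. Suppose that for every $h$ in a core of $\mathcal G$ there are $f_\kappa=J_\kappa h+o(1)$ and bounded $e_\kappa$ such that*
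$$(C_\kappa-1)f_\kappa=\varepsilon(J_\kappa\mathcal Gh+e_\kappa),\qquad C_\kappa^{\lfloor s/\varepsilon\rfloor}e_\kappa\to0\quad(s>0).$$
*Then $C_\kappa^nJ_\kappa h-J_\kappa e^{t\mathcal G}h\to0$ for all $h$, whenever $n\varepsilon\to t$.*

*Proof.* Take any bounded family $F_\kappa$ and put $u_\kappa(s)=J_\kappa^*C_\kappa^{*\lfloor s/\varepsilon\rfloor}F_\kappa$. For $h$ in the core, summation gives, locally uniformly in $s$,
$$(u_\kappa(s),h)=(u_\kappa(0),h)+\int_0^s(u_\kappa,\mathcal Gh)+o(1).$$
By the Arzelà–Ascoli theorem, subsequences converge weakly, locally uniformly in $s$, to weak solutions of $u'=\mathcal G^*u$. These satisfy $u(t)=e^{t\mathcal G^*}u(0)$. Thus $(F_\kappa,C_\kappa^nJ_\kappa h-J_\kappa e^{t\mathcal G}h)\to0$, and $F_\kappa$ was arbitrary. □

Let $\mathcal C$ consist of the smooth functions $f(Y,\vartheta)$ which vanish for large $Y$ and are constant near $Y=0$. With $Y=w/\delta$ in the collar of $\Gamma_j$, we have
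$$\kappa\Delta=\delta^2\partial_Y^2+O(\delta^3),\qquad X_{j'}=\delta Z+\delta^2Z'+O(\delta^3),\qquad Z=2\beta Y\partial_\vartheta-\beta'Y^2\partial_Y .$$
By (3.2), $\langle Zf\rangle=-\partial_Y\langle\beta'Y^2f\rangle$, and $\langle Z'h\rangle=0$ if $h$ is independent of $\vartheta$.

Let $f\in\mathcal C$. Up to $O(\delta^3)$ in $L^2$, a stroke of $\Gamma_j$ or of $\Gamma_{j'}$ through the angle $\sigma$ sends $Jf$ to the image under $J$ of, respectively,
$$f(Y,\vartheta-\sigma\omega(\delta Y))+\tfrac12\delta^2f_{YY}(Y,\vartheta-\sigma), \tag{4.5}$$
$$f-\sigma(\delta Z+\delta^2Z')f+\tfrac12\delta^2(\sigma^2Z^2f+f_{YY}). \tag{4.6}$$
Indeed, the corresponding expressions at intermediate times lie in $\mathcal C$. They therefore satisfy the boundary condition, and they solve (3.3) up to $O(\delta^3)$. Duhamel's formula bounds the error, uniformly for bounded $\sigma$. Since strokes commute with $\Pi$, the same statements hold with $J_0$ in place of $J$.

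**Lemma 10.**

(i) *For $h\in\mathcal H$ and $n\delta^2\to t$, we have $\mathbb E\,T_nJh-Je^{-tL}h\to0$.*

(ii) *Assume (H3). Let $f=h(Y)e^{il\vartheta}\in\mathcal K$ belong to one wall, with $l\neq0$. For every integer $B\ge1$,*
$$\lim_{M\to\infty}\limsup_{\kappa\to0}\ \mathbb E\|\pi_BT_{\lfloor M/\delta\rfloor}Jf\|^2=0 .$$

*Proof.* Work at $\Gamma_j$. Let $P$ and $Q$ be the expectations of (4.5) and (4.6), expanded in $\delta$. The leading term $P_0$ of $P$ multiplies the mode $l$ by $\chi_j(-l)$. Since $\sup_{l\ne0}|\chi_j(l)|<1$, the operator $1-P_0$ is invertible on the elements of $\mathcal C$ with zero angular mean.

(i) For $h\in\mathcal D$ put $f=h+\delta f_1+\delta^2f_2$, where
$$f_1=m_{j'}Y^2h'\,(1-P_0)^{-1}P_0\beta' .$$
This choice cancels the term of order $\delta$ in $(PQ-1)f$. The angular mean of the term of order $\delta^2$ is
$$h''+\Big(\tfrac12(v_{j'}+m_{j'}^2)\langle\beta'^2\rangle+m_{j'}^2\langle\beta'(1-P_0)^{-1}P_0\beta'\rangle\Big)(Y^4h')'.$$
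This equals $-L_jh$, by Parseval's formula and the identity
$$1+2\operatorname{Re}\frac\chi{1-\chi}=\frac{1-|\chi|^2}{|1-\chi|^2}.$$
Choose $f_2$ to cancel the remaining part, which has mean zero. Then $(PQ-1)f=-\delta^2L_jh+O(\delta^3)$. At the wall where the cycle is $QP$, replace $f$ by $Qf$. In both cases
$$(\mathbb ET_1-1)J_0f=-\delta^2J_0Lh+O(\delta^3), \tag{4.7}$$
and Lemma 9 applies with $\varepsilon=\delta^2$.

(ii) Insert the factor $e^{il\sigma}$ in the expectation defining $P$. Its leading term now fixes the mode $l$ and strictly contracts all other modes. Take first $h\in C_c^\infty(0,\infty)$. The mode $l$ of the term of order $\delta$ in $(PQ-1)f$ is $-il\tau_jYf$, where
$$\tau_j=m_j\omega'(0)+2m_{j'}\langle\beta\rangle=\pm R_j^{-1}\big(m_1\langle s_{1j}\rangle+m_2\langle s_{2j}\rangle\big)\ne0 .$$
A corrector $\delta f_1$ removes the other modes, and the order $QP$ is treated as before. Lemma 9 with $\varepsilon=\delta$ gives, for all $h\in L^2$ and $n=\lfloor M/\delta\rfloor$,
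$$\mathbb E\big[e^{il(\sigma_{j,1}+\dots+\sigma_{j,n})}T_nJf\big]=J(e^{-il\tau_jMY}f)+o(1).$$

The random vector in brackets has norm at most $\|f\|$, and the norm of its mean tends to $\|f\|$. Its variance therefore tends to zero. Hence
$$\mathbb E\|\pi_BT_nJf\|^2\to\|\hat\pi_B(e^{-il\tau_jMY}f)\|^2 .$$
This tends to zero as $M\to\infty$, by the Riemann–Lebesgue lemma. □

The next proposition says that two particles in the wall layers become independent. Its first step follows the time-averaging idea of [9].

**Proposition 11.** *Assume (H3). For $W\in\mathcal K\otimes\mathcal K$ and $n\delta^2\to t>0$,*
$$\Psi^n(J_0\otimes J_0)W-(JE_t\otimes JE_t)W\to0\quad\text{in }L^2(\Omega^2).$$

*Proof.* First let $W\perp\mathcal H\otimes\mathcal H$. By density and symmetry we may take $W=f\otimes g$, with unit vectors $f,g$ and with $f$ as in Lemma 10(ii). Put $F=J_0f\otimes J_0g$ and $m=\lfloor M/\delta\rfloor$. For a unit vector $G\in\mathcal F$ and $k\ge m$,
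$$|(G,\Psi^kF)|\le\|(1-\Pi_B)\Psi^{*(k-m)}G\|+\|\Pi_B\Psi^mF\|.$$
The last term is at most $\mathbb E\|\pi_BT_mJf\|$.

Square, average over $k<n$, and use (4.4) for $\Psi^*$, noting that $m/n\to0$. Let $\kappa\to0$, then $M\to\infty$, then $B\to\infty$. This gives
$$\sup_{\|G\|\le1}\frac1n\sum_{k<n}|(G,\Psi^kF)|^2\to0 .$$
The rank of $\Pi_A$ does not depend on $\kappa$, so the average of $\|\Pi_A\Psi^kF\|^2$ tends to zero. By (4.4) and the monotonicity of $\|\Psi^kF\|$, we get $\limsup\|\Psi^nF\|^2\le C/(tA^2)$ for every $A$. Thus $\Psi^nF\to0$, as required.

Next let $h,\tilde h\in\mathcal D\oplus\mathcal D$, with corrected functions $f,\tilde f$ as in (4.7). By (4.5) and (4.6),
$$T_1J_0f=J_0(h+\delta g)+O(\delta^2),$$
where $g$ is a bounded random element of $\mathcal H^\perp$ which does not depend on $\kappa$. Define $\tilde g$ in the same way. Separating the product of the means from the covariance, we obtain
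$$(\Psi-1)(J_0f\otimes J_0\tilde f)=\delta^2(J_0\otimes J_0)\big(-Lh\otimes\tilde h-h\otimes L\tilde h+W'\big)+O(\delta^3),$$
where $W'=\mathbb E\,g\otimes\tilde g-\mathbb Eg\otimes\mathbb E\tilde g$ is orthogonal to $\mathcal H\otimes\mathcal H$.

By the first part, $(J_0\otimes J_0)W'+O(\delta)$ is an admissible error $e_\kappa$ in Lemma 9. The products $h\otimes\tilde h$ span a core of $L\otimes1+1\otimes L$. Lemma 9 now proves the assertion on $\mathcal H\otimes\mathcal H$. □

## 5. Results

### 5.1. Order of the dissipation time

In this section $\|T_n\|$ is the operator norm on $L^2(\Omega)$.

**Theorem 12.** *Assume (H1) and (H2). For all small $\kappa$ and all $n$,*
$$\mathbb E\|T_n\|^2\le Ce^{-cn\sqrt\kappa}.$$
*If $n\sqrt\kappa\to t$, then $\liminf\mathbb E\|T_n\|\ge e^{-\lambda t}$. In particular, the first $n$ with $\mathbb E\|T_n\|\le\frac12$ is of exact order $\kappa^{-1/2}$.*

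*Proof.* Let $m=\lfloor\delta^{-2}\rfloor$. For $n<2m$ the upper bound is trivial. For $n\ge2m$, independence gives
$$\mathbb E\|T_n\|_{\rm HS}^2=(N_m',\Psi^{n-2m}N_m).$$
By (4.3), $\|\Psi F\|^2\le(1-c\delta^2)\|F\|^2$, and Lemma 8 completes the upper bound. The lower bound is Lemma 10(i) applied to a ground state of $L$. □

### 5.2. Limit of the solution operator

**Theorem 13.** *Assume (H1)–(H3). If $\kappa\to0$ and $n\sqrt\kappa\to t\in(0,\infty)$, then*
$$\mathbb E\,\big\|T_n-JE_tJ^*\big\|_{\rm HS}^2\longrightarrow0 .$$

*Proof.* By Lemma 10(i) and dominated convergence,
$$\mathbb E\,(T_n,JE_tJ^*)_{\rm HS}=\sum_ke^{-t\lambda_k}(\mathbb ET_nJh_k,Jh_k)\to\operatorname{tr}e^{-2tL}.$$
Also $\|JE_tJ^*\|^2_{\rm HS}\le\operatorname{tr}e^{-2tL}$. It remains to show that
$$\limsup\mathbb E\|T_n\|^2_{\rm HS}\le\operatorname{tr}e^{-2tL}. \tag{5.1}$$

Fix $0<\varepsilon<t/3$ and an integer $A$, and put $m=\lfloor\varepsilon\delta^{-2}\rfloor$. By Lemma 8 and (4.4), there is $k\in[m,2m)$ with
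$$\|(1-\Pi_A)N_k\|_{\rm HS}\le C_\varepsilon/A+o(1).$$
Write $\Pi_AN_k=JW_\kappa J^*$, where $0\le W_\kappa\le1$ acts on the fixed finite-dimensional range of $\hat\pi_A$. Pass to a subsequence which realises the upper limit in (5.1) and along which $W_\kappa\to W$ and $(n-m-k)\delta^2\to s\ge t-3\varepsilon$. By Lemma 8 and Proposition 11,
$$\mathbb E\|T_n\|^2_{\rm HS}=(N_m',\Psi^{n-m-k}N_k)\le\operatorname{tr}(N_m'JE_sWE_sJ^*)+C_\varepsilon/A+o(1).$$

Since $0\le N_m'\le1$ and $0\le W\le1$, the trace is at most $\operatorname{tr}e^{-2(t-3\varepsilon)L}$. Letting $A\to\infty$ and then $\varepsilon\to0$ proves (5.1). □

By independence and submultiplicativity, the long-time decay rates
$$\gamma_p(\kappa)=-\lim_{n\to\infty}\frac1{pn}\log\mathbb E\|T_n\|^p$$
exist for each fixed $\kappa$.

**Corollary 14.** *Assume (H1)–(H3). For every $p\ge1$,*
$$\lim_{\kappa\to0}\frac{\gamma_p(\kappa)}{\sqrt\kappa}=\lambda=\nu\sqrt{\min(\mu_1,\mu_2)} .$$

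*Proof.* Take $n=\lfloor\delta^{-2}\rfloor$. The non-zero eigenvalues of the self-adjoint operator $JE_1J^*$ are those of $E_{1/2}J^*JE_{1/2}$, which tends to $E_1$ in norm. Since $\|T_n\|\le1$, Theorem 13 gives $\mathbb E\|T_n\|^p\to e^{-p\lambda}$. By submultiplicativity, $\gamma_p\ge(\lambda-o(1))\delta^2$.

Conversely, $\|\mathbb ET_n-JE_1J^*\|\to0$. The Riesz projection of $\mathbb ET_n$ for a small fixed circle about $e^{-\lambda}$ is therefore non-zero for small $\kappa$. So the spectral radius of $\mathbb ET_n$ is at least $e^{-\lambda}-o(1)$. The inequality $\mathbb E\|T_{kn}\|^p\ge\|(\mathbb ET_n)^k\|^p$ now gives $\gamma_p\le(\lambda+o(1))\delta^2$. □

### 5.3. The dye field

For a fixed continuous initial dye, the leading term comes from a layer of area of order $\delta$. It is therefore smaller than the error allowed in Theorem 13, and needs a further argument. Let $\Theta_j(t,\cdot)=e^{-tL_j}1$, defined by its eigenfunction expansion. It belongs to $L^2(0,\infty)$ for $t>0$, by the bound on $\|h_k\|_{L^1}$.

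**Theorem 15.** *Assume (H1)–(H3). Let $\rho(0)=\rho_0\in C(\overline\Omega)$ be real with mean zero, and let $\bar\rho_j$ be its average over $\Gamma_j$. Let $\rho^*$ equal $\bar\rho_j\Theta_j(t,w/\kappa^{1/4})$ on the collar of $\Gamma_j$, and zero elsewhere. If $n\sqrt\kappa\to t\in(0,\infty)$, then*
$$\mathbb E\|\rho(n)-\rho^*\|^2=o(\kappa^{1/4}).$$
*Consequently, in probability,*
$$\kappa^{-1/4}\int_\Omega\rho(n)^2\longrightarrow\sum_{j=1}^22\pi R_j\,\bar\rho_j^{\,2}\int_0^\infty\Theta_j(t,Y)^2\,dY .$$

*Proof.* Put $f_n=\delta^{-1/2}\rho(n)$ and $m=\lfloor\varepsilon\delta^{-2}\rfloor$, where $0<\varepsilon<t$. For $k=\lfloor m/2\rfloor$, Lemma 8 gives
$$\mathbb E\|f_m\|^2=(N'_{m-k},\mathbb Ef_k\otimes f_k)\le C_\varepsilon.$$
By independence and Theorem 13,
$$f_n=JE_{t-\varepsilon}J^*f_m+o(1)\quad\text{in mean square}. \tag{5.2}$$

Define $\ell(h)=\sum_j(2\pi R_j)^{1/2}\bar\rho_j\int_0^\infty h^{(j)}\,dY$, where $h^{(j)}$ is the component of $h$ at $\Gamma_j$. We claim that for integrable $h\in\mathcal H$,
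$$\lim_{\varepsilon\to0}\limsup_{\kappa\to0}\ \mathbb E|(f_m,Jh)-\ell(h)|^2=0. \tag{5.3}$$
The maximum principle gives $|(f_m,Jh)|\le C\|h\|_{L^1}$. So we may assume that $h\ge0$ has compact support. As $S_m^*$ preserves positivity and integrals,
$$\|S_m^*Jh-Jh\|_{L^1}=2\|(Jh-S_m^*Jh)^+\|_{L^1}\le C_h\delta^{1/2}\|S_m^*Jh-Jh\|.$$
By Theorem 13 the last norm tends to $\|e^{-\varepsilon L}h-h\|$ in mean square. Finally $(f_m,Jh)=\delta^{-1/2}(\rho_0,S_m^*Jh)$ and $\delta^{-1/2}(\rho_0,Jh)\to\ell(h)$. This proves (5.3).

Formula (5.2) with $\varepsilon=t/2$ shows that, up to an arbitrarily small mean-square error, $f_n$ lies in the span of a fixed finite number of the $Jh_k$. Formulas (5.2) and (5.3) with $\varepsilon\to0$ show that $(f_n,Jh_k)\to e^{-t\lambda_k}\ell(h_k)$ in mean square. Hence
$$f_n-J\sum_ke^{-t\lambda_k}\ell(h_k)h_k\to0$$
in mean square. The second term is $\delta^{-1/2}\rho^*$. □

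## 6. Conclusions

For Stokes flow with random alternating strokes satisfying (H1) and (H2), the homogenisation time is of order $\kappa^{-1/2}$. When neither mean torque vanishes, the dye on this time scale lies in two deterministic wall layers of thickness $\kappa^{1/4}$. The slower layer sets the decay rate.

Formulas (3.4) and (3.6) turn the design of this mixer into the maximisation of $\min(\mu_1,\mu_2)$. The geometry enters only through the radii and the non-constant part of the shear which each cylinder produces on the other. Reversing either cylinder conjugates $\chi_j$ and changes the sign of $m_j$, which leaves (3.4) unchanged. Co-rotation and contra-rotation therefore have the same leading decay rate whenever both satisfy (H3).

Three questions remain open here. We have not identified the limit of the random operator when a mean torque vanishes. For the almost sure decay rate as $n\to\infty$ at fixed $\kappa$, Corollary 14 and the Borel–Cantelli lemma give only the lower bound $(\lambda-o(1))\sqrt\kappa$. Finally, the inertia of the fluid, which is included in the computations of [4], has been neglected.
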